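# Optimal Conservative Scales and a Joint LP Bound for Orthogonal Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lower bounds on the number of containers needed to pack $n$ $d$-dimensional boxes orthogonally and without rotation. The standard bounds are the bar and slice LPs and the volume bounds from dual-feasible functions (DFFs) or conservative scales. We join the 1D relaxations in a single LP. Its value is at least every bar and slice LP bound and every volume bound from DFFs. It falls short of the best conservative scales by at most $(d-1)(1+\ln n)$ containers, and it can exceed them by a factor arbitrarily close to $(9/8)^{\lfloor d/2\rfloor}$. The LP has exponentially many rows and columns, yet for every fixed $d$ it has a fully polynomial approximation scheme.

In contrast, optimizing over DFFs or conservative scales is strongly NP-hard for $d\ge2$, and deciding whether they rule out a single container is strongly NP-hard for $d\ge3$. We complement this with a polynomial-time approximation scheme for optimal conservative scales in every fixed dimension.

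**Keywords:** packing, relaxation, conservative scales, dual-feasible function, approximation scheme

## 1 Introduction

An instance $(W,w)$ consists of a container with sides $W_1,\dots,W_d$ and $n$ items with sides $w_i^k\le W_k$. All sides are positive integers written in binary. Items are placed parallel to the axes, may not be rotated, and must have disjoint interiors. Let $N$ be the least number of containers that hold all items. The Orthogonal Packing Problem (OPP) is to decide whether $N=1$. A lower bound on $N$ *refutes* the instance if it exceeds 1.

### 1.1 Formulations of OPP

Rounding all coordinates down preserves a packing. So the position of item $i$ can be taken from

$$A(i)=\prod_{k=1}^d\{0,\dots,W_k-w_i^k\}.$$

Beasley's model [Bea85] has a variable for each item and position, and a constraint for each unit cell. Related position-indexed models appear in [BB07, BKRS09]. Their size is only pseudo-polynomial, which is one reason why bounds are usually taken from one-dimensional problems instead.

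### 1.2 Relaxations and bounds

For a capacity $L$ and integer sizes $1\le l_i\le L$, a *pattern* is a vector $a\in\{0,1\}^n$ with $l\cdot a\le L$. We also regard patterns as sets of items. The set of *conservative scales* (CS) is

$$C(L,l)=\{f\in\mathbb R_+^n:\ f\cdot a\le1\text{ for every pattern }a\}.$$

A *dual-feasible function* (DFF) for $L$ is a map $F:\{1,\dots,L\}\to\mathbb R_+$ such that $\sum_jF(s_j)\le1$ whenever $\sum_js_j\le L$, with repetitions allowed. Every DFF gives a CS. A general CS can also exploit the fact that each item occurs only once.

For a set $S$ of axes put

$$L_S=\prod_{k\in S}W_k,\qquad l_i^S=\prod_{k\in S}w_i^k,\qquad C_S=C(L_S,l^S),$$

and write $C_k=C_{\{k\}}$. The set-partitioning LP for these sizes and demands $b$ has the value

$$\mathrm{LP}_S(b)=\min\Big\{\sum_ax_a:\ \sum_ax_a\,a\ge b,\ x\ge0\Big\}=\max_{g\in C_S}g\cdot b. \tag{1}$$

Fekete and Schepers [FS04] proved that the volume bound stays valid when the sizes on each axis are replaced by a CS. The best such bounds are

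$$v_{\rm DFF}=\max_{F_k\text{ DFF for }W_k}\ \sum_i\prod_kF_k(w_i^k),\qquad v_{\rm CS}=\max_{f^k\in C_k}\ \sum_i\prod_kf_i^k, \tag{2}$$

and they satisfy $v_{\rm DFF}\le v_{\rm CS}\le N$.

Belov, Kartak, Rohling and Scheithauer [BKRS09] compared volume bounds with the *bar* LP (see also [Sch99]) and the *slice* LP. They proved that the bar LP dominates the LP relaxation of the time-indexed model of contiguous stock cutting. In their 3D experiments, neither the LPs nor the DFFs were uniformly better, and they proposed combining the two. The direct combination is

$$v_{\rm mix}=\max_S\ \max_{g\in C_S}\ \max_{F_k\text{ DFF for }W_k,\ k\notin S}\ \sum_ig_i\prod_{k\notin S}F_k(w_i^k). \tag{3}$$

Taking $S=\emptyset$ gives $v_{\rm DFF}$. Taking $F_k(s)=s/W_k$ gives, by (1), the bar LP bounds for $|S|=1$ and the slice LP bounds for $|S|=d-1$, measured in containers.

The problems (2) and (3) are not convex. The usual approach to (2) is to try a list of functions [FS04, CCM07, CAV10]. For $d=2$ there is an exact bilinear-programming method [CLM05, CM09], and for general $d$ a sequential LP heuristic [BKRS13]. We know of no earlier approximation scheme for $v_{\rm CS}$ with $d\ge2$, and of no earlier fully polynomial bound guaranteed to reach $(1-\varepsilon)v_{\rm DFF}$. The closest dominance result known to us is the ranking of pallet-loading bounds by Letchford and Amaral [LA01], in which the position-indexed LP is one of the two strongest.

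### 1.3 Our contributions

Section 2 defines an LP with value $\Lambda$ and proves

$$v_{\rm DFF}\le v_{\rm mix}\le\Lambda\le N,\qquad v_{\rm CS}\le\Lambda+(d-1)(1+\ln n).$$

Section 3 approximates $\Lambda$ in time polynomial in $n$, $1/\varepsilon$ and the *logarithms* of the sides, for fixed $d$.

Section 4 shows that computing $v_{\rm DFF}$ or $v_{\rm CS}$ is strongly NP-hard for $d\ge2$. Thus, unless P = NP, it is easier to beat all DFFs at once than to find the best ones. The same phenomenon is known for the Lovász number, which lies between the clique number and the chromatic number [GLS81]. Section 4 also gives a polynomial-time approximation scheme for $v_{\rm CS}$ in fixed dimension.

Section 5 characterizes the higher-dimensional functions that can replace DFFs as factors in a bound. It shows that $\Lambda$ captures them too, and that they can be stronger than all conservative scales by a factor exponential in $d$.

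## 2 A Joint LP Relaxation of OPP

The bar relaxation constrains the total of all parallel lines through the container. We constrain each line separately, do the same for slices and all other axis-parallel sections, and tie these constraints together by one fractional placement.

A *section* is a vector

$$c\in\prod_k\big(\{0,\dots,W_k-1\}\cup\{*\}\big),\qquad S(c)=\{k:c_k=*\}.$$

Sections with no star are cells, those with one star are bars, and those with $d-1$ stars are slices. Item $i$ at position $p$ *meets* $c$ if $p_k\le c_k<p_k+w_i^k$ for all $k\notin S(c)$. For variables $z_{ip}\ge0$, $p\in A(i)$, let $b^c_i(z)$ be the sum of $z_{ip}$ over the positions at which $i$ meets $c$. The *joint LP* is

$$
\begin{aligned}
\Lambda=\min\ &\lambda\\
\text{s.t. }&\textstyle\sum_{p\in A(i)}z_{ip}=1&&\text{for all }i,\\
&\mathrm{LP}_{S(c)}\big(b^c(z)\big)\le\lambda&&\text{for all sections }c.
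\end{aligned} \tag{4}
$$

It is a linear program by (1). The cell constraints are those of [Bea85]. The section $(*,\dots,*)$ shows that $\Lambda\ge1$.

### 2.1 The joint LP vs. bar and slice relaxations and DFFs

**Theorem 1.** *Every instance satisfies $v_{\rm DFF}\le v_{\rm mix}\le\Lambda\le N$.*

*Idea of the proof.* A DFF defines a measure on its axis, and we average the constraints of (4) with these measures. The measure consists of potential differences in the arc-flow network used in [BKRS09, Theorem 2].

*Proof.* Take a packing into $N$ containers, and let $z$ record the position of each item in its container. The items of one container that meet $c$ have projections with disjoint interiors on the axes $S(c)$. They therefore form a pattern for $(L_{S(c)},l^{S(c)})$. So $b^c(z)$ is a sum of $N$ patterns, and $\Lambda\le N$.

Now fix $S$ and $g\in C_S$. Let $\mu$ be a measure of total mass at most 1 on the sections with $S(c)=S$. Suppose that item $i$, at every position, meets sections of total mass at least $y_i$. For an optimal $z$, (1) gives

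$$\sum_ig_iy_i\ \le\ \sum_c\mu(c)\;g\cdot b^c(z)\ \le\ \Lambda. \tag{5}$$

Given DFFs $F_k$ for $k\notin S$, define

$$U_k(t)=\max\Big\{\sum_jF_k(s_j):\sum_js_j\le t\Big\},\qquad \mu(c)=\prod_{k\notin S}\big(U_k(c_k+1)-U_k(c_k)\big).$$

Each $U_k$ is non-decreasing, with $U_k(0)=0$ and $U_k(W_k)\le1$. Hence $\mu$ has mass at most 1. Also $U_k(t+s)-U_k(t)\ge F_k(s)$, so (5) applies with $y_i=\prod_{k\notin S}F_k(w_i^k)$. ∎

### 2.2 The joint LP vs. conservative scales

Every CS is bounded by a DFF apart from a few exceptional items.

**Lemma 2.** *For $f\in C(L,l)$, let $F(s)$ be the largest $v>0$ such that more than $1/v$ items have $l_i\le s$ and $f_i\ge v$. Put $F(s)=0$ if there is no such $v$. Then $F$ is non-decreasing, its positive values are among the $f_i$, and:*

*(a) $F$ is a DFF;*

*(b) the vector $f'_i=\max\{f_i,F(l_i)\}$ belongs to $C(L,l)$;*

*(c) for each $v>0$, at most $1/v$ items satisfy $f_i\ge v>F(l_i)$.*

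*Proof.* An admissible $v$ stays admissible when raised to the least $f_i\ge v$. So the maximum exists and is one of the $f_i$. Monotonicity is clear.

Consider a list of objects of total size at most $L$. It may contain distinct *real* items $i$, of value $f_i$, and arbitrary *virtual* sizes $s$, of value $F(s)$. Both (a) and (b) follow if the total value is at most 1.

Discard objects of value zero. Sort the others so that $v_1\ge v_2\ge\cdots$, with real objects first in ties. We replace them in turn by distinct items of no larger size and no smaller $f$-value. The first $j-1$ replacements form a pattern, so $(j-1)v_j\le1$.

- If object $j$ is virtual, it has more than $1/v_j\ge j-1$ candidates, so one is unused.
- If object $j$ is real, it represents itself. It is unused because every earlier virtual object has a strictly larger value.

All replacements together form a pattern, so the total value is at most 1.

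For (c), if more than $1/v$ such items existed, the largest of them would have $F(l_i)\ge v$. ∎

**Corollary 3.** *Every instance satisfies*

$$v_{\rm CS}\le v_{\rm DFF}+d(1+\ln n),\qquad v_{\rm CS}\le\Lambda+(d-1)(1+\ln n).$$

*Proof.* By Lemma 2(c),

$$\sum_i\max\{0,f_i-F(l_i)\}\le\int_0^1\min\{n,1/v\}\,dv=1+\ln n.$$

All factors in (2) lie in $[0,1]$. Replacing one CS by its DFF therefore costs at most $1+\ln n$. Replace all $d$ scales for the first claim. For the second, replace $d-1$ of them and apply Theorem 1. ∎

**Example 1.** Some additive term is necessary. Take items $m\times1$ and $1\times m$ and an $m\times m$ container, $m\ge2$. The vector $(1,1)$ is a CS on both axes, so $v_{\rm CS}=2$. Spreading each item uniformly over its positions gives $\Lambda\le1+1/m$. Section 4.2 therefore treats $v_{\rm CS}$ separately.

## 3 Solving the Joint LP without Listing the Positions

We use the theorem of Ibarra and Kim [IK75]: for non-negative rational profits, a pattern with at least $1/(1+\varepsilon)$ times the maximum profit can be found in time polynomial in the input length and $1/\varepsilon$.

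**Theorem 4.** *Fix $d$.*

*(a) Given $\varepsilon\in(0,1)$, a number $\beta$ with $(1-\varepsilon)\Lambda\le\beta\le\Lambda$ can be computed deterministically in time polynomial in $n$, $1/\varepsilon$ and $\sum_k\log(W_k+1)$.*

*(b) $\Lambda$ can be computed exactly in time polynomial in $n$ and $\max_kW_k$.*

*Idea of the proof.* We use multiplicative weights [PST95, AHK12], with a weight for every pair of a section and an item. The number of rounds depends only logarithmically on the number of weights. Each round creates few new coordinates, so the weights remain constant on the classes of a small grid. Implicit weights are used for other geometric LPs in [CHQ20]. Here both the positions and the sections are implicit.

*Proof.* (a) It suffices to reach the factor $1-3\varepsilon$ when $1/\varepsilon\ge2$ is an integer. Put

$$M=n\prod_k(W_k+1),\qquad \delta=\frac\varepsilon n,\qquad \eta=\frac{\delta}{8n^2},\qquad T=\frac{2\lceil\log_2 M\rceil}{\eta\delta}.$$

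Start with weights $\pi_{ci}=1$ for all $M$ pairs $(c,i)$. Round $t=1,\dots,T$ has four steps.

1. For each item $i$, choose a position $p^t_i$ minimizing the sum of $\pi_{ci}$ over the sections met. Let $X_t$ be the sum of these $n$ minima.
2. For each section $c$, choose a pattern $a^{c,t}$ for $(L_{S(c)},l^{S(c)})$ that is optimal within the factor $1+\varepsilon$ for the profits $\pi_c$. Put $Y_t=\sum_c\pi_c\cdot a^{c,t}$.
3. Let $\lambda_t$ be $X_t/Y_t$ rounded up to a multiple of $\varepsilon$.
4. Multiply $\pi_{ci}$ by $1+\eta m^t_{ci}$, where
$$m^t_{ci}=\mathbf 1[\,i\text{ at }p_i^t\text{ meets }c\,]-\lambda_ta_i^{c,t}.$$

The output is $\beta=\max_tX_t/((1+\varepsilon)Y_t)$.

*Validity.* While the weights are positive, an optimal $z$ in (4) satisfies

$$X_t\le\sum_c\pi_c\cdot b^c(z)\le\Lambda\sum_c\max_a\pi_c\cdot a\le(1+\varepsilon)\Lambda Y_t.$$

As $\Lambda\le N\le n$, this gives $\lambda_t\le2n$ and $|m^t_{ci}|\le2n$. Hence $|\eta m^t_{ci}|\le\frac12$, the weights stay positive, and $\beta\le\Lambda$.

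*Accuracy.* A round changes the total weight by $\eta(X_t-\lambda_tY_t)\le0$. So every final weight is at most $M$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$\frac1T\sum_tm^t_{ci}\le\frac{\ln M}{\eta T}+4n^2\eta\le\delta .$$

Let $\bar z_{ip}$ be the fraction of rounds with $p_i^t=p$. Then, for every section,

$$b^c(\bar z)\le\frac1T\sum_t\lambda_ta^{c,t}+\delta\mathbf 1.$$

Singleton patterns cover the last term at cost $n\delta=\varepsilon$. Therefore

$$\Lambda\le\max_t\lambda_t+\varepsilon\le(1+\varepsilon)\beta+2\varepsilon.$$

As $\Lambda\ge1$, this yields $\beta\ge(1-3\varepsilon)\Lambda$.

*Running time.* Let $B_k$ contain $0$, $W_k$, and both endpoints on axis $k$ of every placement chosen so far. These points cut the axis into at most $2nT+1$ half-open intervals. Two sections are in the same *class* if they have the same stars and their other coordinates lie in the same intervals. There are at most $(2nT+2)^d$ classes.

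We keep $\pi_c$ constant on each class and choose one pattern per class in Step 2. After the new endpoints are added, Step 4 preserves this property. The number $Y_t$ is computed from the class sizes.

The cost of a position $p$ in Step 1 is a sum over the classes. Each term is a weight times a product of lengths of intersections of $[p_k,p_k+w_i^k)$ with grid intervals. As a function of a single $p_k$, the cost is piecewise linear with breakpoints in $B_k\cup(B_k-w_i^k)$. This set contains both ends of the range of $p_k$. Moving one coordinate at a time, we find a minimizer with all its coordinates in these sets. Thus $O(nT)^d$ candidates suffice.

Finally, all update factors have the common denominator $1/(\eta\varepsilon)$, so all numbers have polynomial length.

(b) Patterns correspond to paths in the knapsack dynamic-programming network, which has $O(nL_S)$ nodes. The condition $\mathrm{LP}_S(b)\le\lambda$ says that some flow of value $\lambda$ uses each item $i$ at least $b_i$ times. Substituting these flows in (4) gives an LP of size polynomial in $n$ and $\max_kW_k$. ∎

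## 4 Optimal Conservative Scales

We now turn to the problems (2) themselves.

### 4.1 Strong NP-hardness

The first step is to find a cube inside the set of DFFs. For $m\ge1$ put $Q=2m+2$ and $K=3Q$. For $j=1,\dots,m$ put

$$q_j=Q+j,\qquad s_j=(q_j+1)Q-j,\qquad t_j=KQ-s_j.$$

Then $KQ/3<s_1<\dots<s_m<KQ/2$. For $\theta\in[0,1]^m$ define

$$F_\theta(Q)=\frac1K,\qquad F_\theta(s_j)=\frac{q_j+\theta_j}K,\qquad F_\theta(t_j)=1-F_\theta(s_j),$$

and let $F_\theta$ vanish elsewhere.

**Lemma 5.** *Every $F_\theta$ is a DFF for $KQ$. Conversely, let $F$ be a DFF for $KQ$ and put $\alpha=1-KF(Q)\in[0,1]$. Then there is a $\theta$ with $F\le F_\theta+\alpha$ on all the sizes $Q,s_j,t_j$.*

*Proof.* At most two of the sizes $s_j,t_j$ fit together. The table lists all possibilities, each completed by as many copies of $Q$ as fit.

| large sizes | copies of $Q$ | $K\times$ total value |
|---|---|---|
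| none | $K$ | $K$ |
| $s_j$ | $K-q_j-1$ | $K-1+\theta_j$ |
| $t_j$ | $q_j$ | $K-\theta_j$ |
| $s_j,s_k$ | $K-q_j-q_k-2$ | $K-2+\theta_j+\theta_k$ |
| $s_j,t_j$ | $0$ | $K$ |
| $s_j,t_k$ with $j<k$ | $k-j-1$ | $K-1+\theta_j-\theta_k$ |

The last column never exceeds $K$, so $F_\theta$ is a DFF.

For an arbitrary DFF $F$, the second, third and fifth rows give

$$KF(s_j)\le q_j+1+K\alpha,\qquad KF(t_j)\le K-q_j+K\alpha,\qquad F(s_j)+F(t_j)\le1.$$

Set $\theta_j=\max\{0,KF(s_j)-q_j-K\alpha\}$. The first inequality gives $\theta_j\le1$, and the bound for $s_j$ holds by definition. The bound for $t_j$ follows from the second inequality if $\theta_j=0$, and from the third otherwise. ∎

**Theorem 6.** *Let $v$ be either $v_{\rm DFF}$ or $v_{\rm CS}$.*

*(a) For every fixed $d\ge2$, computing $v$ is strongly NP-hard. It has no fully polynomial approximation scheme unless P = NP.*

*(b) For every fixed $d\ge3$, deciding whether $v>1$ is strongly NP-hard.*

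*Proof.* We reduce from the NP-complete question of whether a graph has a cut with at least $\kappa\ge1$ edges [GJS76]. Let $\mathrm{mc}$ be its maximum cut size. Let $D$ be its edge–vertex incidence matrix for some orientation, padded with zeros to size $m\times m$. In the spirit of [AN06], we use

$$\max_{\sigma,\tau\in[-1,1]^m}\sigma^{\mathsf T}D\tau=\max_{\tau\in\{-1,1\}^m}\sum_{\text{edges }\{k,k'\}}|\tau_k-\tau_{k'}|=2\,\mathrm{mc}. \tag{6}$$

*The instance.* The container is $KQ\times KQ$. Put $c_j=K-2q_j-1\ge1$. Each non-zero entry of $D$ creates a group of items.

- If $D_{jk}=1$, the group consists of $s_j\times s_k$ and $t_j\times t_k$, together with $c_k$ copies of $s_j\times Q$ and $c_j$ copies of $Q\times s_k$.
- If $D_{jk}=-1$, it consists of $s_j\times t_k$ and $t_j\times s_k$, together with $c_k$ copies of $t_j\times Q$ and $c_j$ copies of $Q\times t_k$.

Let $n_1$ be the number of these items. Add $2K^2n_1$ squares $Q\times Q$, and let $n_0$ be the total number of items.

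*The optimum lies on the cube.* Take DFFs for the two axes, with defects $\alpha,\alpha'$, and replace them by the functions $F_\theta,F_{\theta'}$ of Lemma 5. The groups lose at most $n_1(\alpha+\alpha')$ in total. The squares gain

$$2n_1\big(1-(1-\alpha)(1-\alpha')\big)\ge2n_1\max\{\alpha,\alpha'\}\ge n_1(\alpha+\alpha').$$

So some pair $F_\theta,F_{\theta'}$ is optimal.

*The value on the cube.* Write $\sigma_j=2\theta_j-1$ and $\tau_k=2\theta'_k-1$. Then

$$F_\theta(s_j)=\tfrac12+x,\quad F_{\theta'}(s_k)=\tfrac12+y,\qquad\text{where } x=\frac{\sigma_j-c_j}{2K},\quad y=\frac{\tau_k-c_k}{2K}.$$

Up to a constant, the group of $D_{jk}$ contributes

$$D_{jk}\Big(2xy+\frac{c_kx}{K}+\frac{c_jy}{K}\Big)=D_{jk}\,\frac{\sigma_j\tau_k-c_jc_k}{2K^2}.$$

By (6), $K^2v_{\rm DFF}=\gamma+\mathrm{mc}$, where $\gamma/K^2$ is the easily computed value at $\sigma=\tau=0$. The optimum is attained at binary $\theta,\theta'$, so $\gamma$ is an integer.

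*Passing to conservative scales.* Put $P=K^2n_0\ge144$ and take $K^2P$ copies of every item. The new instance has $P^2$ items and $v_{\rm DFF}=P(\gamma+\mathrm{mc})$. Corollary 3 gives

$$v_{\rm DFF}\le v_{\rm CS}\le v_{\rm DFF}+2+4\ln P\le v_{\rm DFF}+P-1.$$

Put $\nu=P(\gamma+\kappa)-1$. For either choice of $v$, we have $v\ge\nu+1$ if $\mathrm{mc}\ge\kappa$, and $v\le\nu$ otherwise. All sizes, the number of items and $\nu$ are polynomially bounded. This proves (a) for $d=2$.

*A single container.* Add a third axis of length $\nu$ on which every item has size 1. If the 2D value exceeds $\nu$, the scale $1/\nu$ gives a 3D value above 1.

Otherwise, let $y\in[0,1]^n$ be the componentwise product of the first two scales. Then $\sum_iy_i\le\nu$. So $y$ is a convex combination of binary vectors with at most $\nu$ ones, and these are the patterns of the third axis. Hence $g\cdot y\le1$ for all $g\in C_3$. This proves (b) for $d=3$.

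Further axes of length 1 do not change $v$. ∎

Consider in particular 3D instances with polynomially bounded sides. It is NP-hard to recognize those that DFFs refute. By Theorems 1 and 4(b), the joint LP refutes all of them in polynomial time.

### 4.2 An approximation scheme

Throughout this subsection, $1/\delta\ge2$ is an integer, $C=C(L,l)$, and $f(Z)=\sum_{i\in Z}f_i$. We split a CS into a part that can be enumerated and a part with small entries and bounded sum. The distinction between heavy and light values follows the knapsack scheme of [IK75].

**Lemma 7.** *For fixed $\delta$, one can list in polynomial time a set $\mathcal H\subset[0,1]^n$ with the following property. For every $f\in C$ there are $h\in\mathcal H$ and $u\in[0,\delta]^n$ such that*

$$(1-\delta)f\le h+u\le\mathbf 1,\qquad h+u\in(1+\delta)C,\qquad \sum_iu_i\le2.$$

*Proof.* Round each entry $f_i\ge\delta$ down to a multiple of $\delta^2$. Apply Lemma 2 to the result, obtaining $F$ and $f'\in C$ with $f'\ge(1-\delta)f$. Call $i$ *heavy* if $f'_i\ge\delta$ and *light* otherwise. The entry of a light item was not rounded, so it has $f'_i\ge f_i$.

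*Heavy items.* Their values are multiples of $\delta^2$. For each such level $v\ge\delta$, Lemma 2 shows that $\{i:f'_i\ge v\}$ consists of all items above some size threshold and at most $1/\delta$ further items. So there are at most $(n+1)^{2/\delta^3}$ possibilities for the heavy items and their values, and they can be listed without knowing $f$. Put $h_i=f'_i$ for heavy $i$.

*Light items.* Let $\Gamma$ consist of the powers $1,(1-\delta),(1-\delta)^2,\dots$, down to the first one that is at most $1/(nL)$. Let $G(\rho)$ be the set of light items with $f'_i\ge\rho l_i$. Note that $G(1)=\emptyset$. There are two cases.

1. If $f'(G(\rho))\le1$ for all $\rho\in\Gamma$, the light items have total value at most 2. Put $\rho=0$ and let $G$ contain all light items.
2. Otherwise, take the largest $\rho\in\Gamma$ with $f'(G(\rho))>1$. Adding items one at a time, choose $G$ with
$$G\big(\rho/(1-\delta)\big)\subseteq G\subseteq G(\rho),\qquad 1<f'(G)\le1+\delta.$$

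In both cases put $h_i=\min\{\rho l_i,\delta\}$ for light $i$. Put $u_i=f'_i-h_i$ on $G$ and $u_i=0$ elsewhere. The vector $h$ is determined by its heavy part and by $\rho\in\Gamma\cup\{0\}$. This defines a list $\mathcal H$ of polynomial size.

We have $0\le u_i\le\delta$ and $\sum_iu_i\le2$. On the heavy items and on $G$ we have $h+u=f'$. Every other item satisfies $(1-\delta)f'_i\le h_i\le\delta$. It remains to show $h+u\in(1+\delta)C$, which is immediate in Case 1.

In Case 2, take a pattern $a$ and let $Z$ be its set of light items outside $G$. Starting from $a\setminus Z$, add items of $G\setminus a$ one by one, as long as the added size is at most $l(Z)$. The result is always a pattern. It cannot contain all of $G$, because $f'(G)>1$. So the process stops at an item $j\in G$, after adding a set $J$ with $l(J)+l_j>l(Z)$. Then

$$h(Z)\le\rho\,l(Z)\le f'(J)+f'_j\le f'(J)+\delta.$$

Consequently $(h+u)\cdot a\le f'\big((a\setminus Z)\cup J\big)+\delta\le1+\delta$. ∎

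We find the part $u$ by linear optimization, using the relaxation method [Agm54] with an approximate knapsack oracle.

**Lemma 8.** *Given rational $h,y\in[0,1]^n$, an algorithm polynomial in the input length and $1/\delta$ either fails or returns $\bar u\ge0$ with $h+\bar u\in(1+3\delta)C$. If $u\in[0,1]^n$ satisfies $\sum_iu_i\le2$ and $h+u\in(1+\delta)C$, then it does not fail, and $y\cdot\bar u\ge y\cdot u-2\delta$.*

*Proof.* For each target $\xi\in\{0,\delta,\dots,2\}$, start at $\bar u=0$ and repeat the following at most $n^2/\delta^2+1$ times.

- If $y\cdot\bar u<\xi-\delta$, put $r=y$.
- Otherwise use [IK75] to find a pattern $a$ maximizing $(h+\bar u)\cdot a$ up to the additive error $\delta$. If its value exceeds $1+2\delta$, put $r=-a$. If not, stop with success.
- Add $(\delta/n)r$ to $\bar u$ and clip each entry to $[0,1]$.

A successful run has $h+\bar u\in(1+3\delta)C$ and $y\cdot\bar u\ge\xi-\delta$. Return the successful result with the largest $y\cdot\bar u$, if there is one.

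Given $u$ as in the statement, consider the largest target $\xi\le y\cdot u$. Every step has $r\cdot(u-\bar u)>\delta$ and $\|r\|^2\le n$. So it reduces $\|u-\bar u\|^2$ by at least $\delta^2/n$, and clipping does not increase this distance. The initial squared distance is at most $n$. This run therefore succeeds. ∎

**Theorem 9.** *For fixed $d$ and $\varepsilon\in(0,1)$, one can compute in polynomial time scales $\bar f^k\in C_k$ with*

$$\sum_i\prod_k\bar f_i^k\ge(1-\varepsilon)\,v_{\rm CS}.$$

*Idea of the proof.* The parts $u$ on two different axes hardly interact. Once the parts $h$ have been guessed, the multilinear problem splits into $d$ independent LPs.

*Proof.* Choose $\delta\le\varepsilon/(d^2+5d)$, and let $\mathcal H_k$ be the list of Lemma 7 for axis $k$. For each tuple $(h^1,\dots,h^d)\in\mathcal H_1\times\dots\times\mathcal H_d$, put $y_i^k=\prod_{j\ne k}h_i^j$. Apply Lemma 8 to each pair $(h^k,y^k)$. If all $d$ calls succeed, the vectors

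$$\bar f^k=\frac{h^k+\bar u^k}{1+3\delta}$$

are conservative scales. Output the best tuple found.

Let $h^k,u^k$ be the vectors that Lemma 7 gives for optimal scales. Expand the product and use $h^k+u^k\le\mathbf 1$ to bound the terms with at least two factors $u$:

$$(1-\delta)^dv_{\rm CS}\le\sum_i\prod_k(h_i^k+u_i^k)\le\sum_i\prod_kh_i^k+\sum_ky^k\cdot u^k+\sum_{k<k'}u^k\cdot u^{k'}.$$

Each $u^k\cdot u^{k'}$ is at most $2\delta$. For this tuple all calls succeed, and

$$(1+3\delta)^d\sum_i\prod_k\bar f_i^k\ \ge\ \sum_i\prod_kh_i^k+\sum_ky^k\cdot\bar u^k\ \ge\ (1-\delta)^dv_{\rm CS}-d(d+1)\delta.$$

The first unit vector is a CS on every axis, so $v_{\rm CS}\ge1$. The output therefore has value at least

$$(1-3d\delta)\big(1-(d^2+2d)\delta\big)v_{\rm CS}\ge(1-\varepsilon)v_{\rm CS}. \qquad ∎$$

## 5 Beyond Products of One-Dimensional Scales

### 5.1 Which functions can be multiplied

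A DFF can be multiplied with any valid weighting of the remaining axes. We determine all functions of several axes that have this property.

Fix $W_1,\dots,W_d$, and let $y$ assign a non-negative number to every integer size vector that fits. Call $y$ *multiplicative* if

$$\sum_iy(w_i^1,\dots,w_i^d)\,g_i\le1$$

whenever both of the following hold:

- the items form a feasible OPP instance in $d+e$ dimensions, for some $e\ge1$, whose first $d$ container sides are the $W_k$;
- $g\ge0$ sums to at most 1 on every set of items whose projections to the last $e$ axes can be packed.

The next theorem adapts to boxes an argument of Rosenfeld [Ros67] and Hales [Hal73] on strong products of graphs.

**Theorem 10.** *A function $y$ is multiplicative if and only if some probability measure $\mu$ on the cells gives mass at least $y(w)$ to every box of size $w$ at every integer position.*

*Proof.* Suppose that $\mu$ exists, and take a packing in $d+e$ dimensions. The items whose first $d$ coordinates cover a given cell are packed in the last $e$ axes. Their $g$-values sum to at most 1. Averaging over $\mu$ shows that $y$ is multiplicative.

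Suppose that no such $\mu$ exists. By LP duality, there are placed boxes $1,\dots,n$ and weights $g_i\ge0$ such that each cell is covered with total weight at most 1, while $\sum_ig_iy(w_i)>1$.

For each overlapping pair, add an axis of length 2 on which these two boxes have size 1 and all others have size 2. Add also an axis of length 1, so that $e\ge1$. The new instance is feasible, because each overlapping pair can be separated on its own axis.

If a set of items can be packed in the new axes alone, its members overlap pairwise in the old ones. Pairwise overlapping boxes share a cell, so their weights sum to at most 1. Hence $y$ is not multiplicative. ∎

By (5), the bound (3) therefore stays at most $\Lambda$ even when the product of DFFs is replaced by any multiplicative function of the axes outside $S$.

### 5.2 An exponential separation

**Theorem 11.** *For every $d\ge2$ and $\varepsilon>0$ there is an instance with*

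$$\Lambda\ge\Big((9/8)^{\lfloor d/2\rfloor}-\varepsilon\Big)v_{\rm CS}\qquad\text{and}\qquad\Lambda\ge\Big(\tfrac12(9/8)^{\lfloor d/2\rfloor}-\varepsilon\Big)v_{\rm mix}.$$

*Proof.* We build on the classical colouring argument that a $6\times6$ board holds only eight bars of length 4. Put $r=\lfloor d/2\rfloor$ and take $r$ pairs of axes of length 6. If $d$ is odd, add an axis of length 1. On each pair of axes, an item is $4\times1$ or $1\times4$. Take $R$ copies of each of the $2^r$ resulting types.

The objective for $v_{\rm DFF}$ factors over the pairs. DFFs $F,F'$ for 6 have $x=F(1)\le\frac16$ and $F(4)\le1-2x$, and likewise for $x'=F'(1)$. Thus

$$F(4)F'(1)+F(1)F'(4)\le x+x'-4xx'\le\tfrac29,$$

and $v_{\rm DFF}\le R(2/9)^r$.

Divide the board into nine $2\times2$ blocks, and mark the four blocks at the middles of its sides. Every placed bar covers exactly two of the 16 marked cells. Apply (5) with $S=\emptyset$, $g=\mathbf 1$, and the product of the uniform measures on marked cells. This gives

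$$\Lambda\ge R\,2^r8^{-r}=(9/8)^r\,R\,(2/9)^r.$$

By Corollary 3, $v_{\rm CS}\le R(2/9)^r+d(1+\ln(2^rR))$. The first claim follows for large $R$.

Next Fit Decreasing Height packs rectangles $l_i\times y_i$ into a strip of width $L$ and height at most $2\sum_il_iy_i/L+\max_iy_i$ [CGJT80]. Horizontal lines through this packing are patterns. Applied with $l=l^S$ and $y_i=\prod_{k\notin S}F_k(w_i^k)$, this gives $v_{\rm mix}\le2v_{\rm DFF}+1$ by (1). The second claim follows for large $R$. ∎

**Example 2.** Take a $6\times6\times220$ container, 900 items $4\times1\times1$ and 900 items $1\times4\times1$.

On the first two axes, Corollary 3 gives $v_{\rm CS}\le200+2(1+\ln1800)<220$. By the last step in the proof of Theorem 6, no conservative scales refute the 3D instance. In particular, no bar LP does.

The slice relaxations are feasible too. Orthogonally to axis 3, nine items per slice suffice. Orthogonally to axis 1 or 2, each of the six slices has capacity 1320 and takes 600 items of cross-section 1 and 150 of cross-section 4.

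The uniform measure on the marked cells of all layers gives $\Lambda\ge225/220$. So the joint LP refutes the instance.

## 6 Conclusions

Bar relaxations, slice relaxations and DFFs can be combined without any non-convex optimization. One LP dominates all their combinations (3), and in fixed dimension it can be approximated in fully polynomial time. For optimal conservative scales, the approximability in every fixed dimension $d\ge2$ is now classified: there is a polynomial-time approximation scheme, and no fully polynomial one unless P = NP.

The polynomials in our running times have high degree, and we have made no computational tests. Two theoretical questions remain. Is it strongly NP-hard to decide $v_{\rm CS}>1$ already in two dimensions? Is there a valid bound, computable in fully polynomial time, that reaches $(1-\varepsilon)v_{\rm CS}$ without an additive term? By Example 1, the joint LP alone does not.

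## References

[Agm54] S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.* 6:382–392, 1954.

[AHK12] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.* 8:121–164, 2012.

[AN06] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35:787–803, 2006.

[BB07] R. Baldacci, M. A. Boschetti. A cutting-plane approach for the two-dimensional orthogonal non-guillotine cutting problem. *European J. Oper. Res.* 183:1136–1149, 2007.

[Bea85] J. E. Beasley. An exact two-dimensional non-guillotine cutting tree search procedure. *Oper. Res.* 33:49–64, 1985.

[BKRS09] G. Belov, V. Kartak, H. Rohling, G. Scheithauer. One-dimensional relaxations and LP bounds for orthogonal packing. Preprint MATH-NM-03-2009; *Int. Trans. Oper. Res.* 16:745–766, 2009.

[BKRS13] G. Belov, V. Kartak, H. Rohling, G. Scheithauer. Conservative scales in packing problems. *OR Spectrum* 35:505–542, 2013.

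[CAV10] F. Clautiaux, C. Alves, J. Valério de Carvalho. A survey of dual-feasible and superadditive functions. *Ann. Oper. Res.* 179:317–342, 2010.

[CCM07] J. Carlier, F. Clautiaux, A. Moukrim. New reduction procedures and lower bounds for the two-dimensional bin packing problem with fixed orientation. *Comput. Oper. Res.* 34:2223–2250, 2007.

[CGJT80] E. G. Coffman, M. R. Garey, D. S. Johnson, R. E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM J. Comput.* 9:808–826, 1980.

[CHQ20] C. Chekuri, S. Har-Peled, K. Quanrud. Fast LP-based approximations for geometric packing and covering problems. *Proc. SODA*, 2020.

[CLM05] A. Caprara, M. Locatelli, M. Monaci. Bidimensional packing by bilinear programming. *Proc. IPCO*, LNCS 3509:377–391, 2005.

[CM09] A. Caprara, M. Monaci. Bidimensional packing by bilinear programming. *Math. Program.* 118:75–108, 2009.

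[FS04] S. P. Fekete, J. Schepers. A general framework for bounds for higher-dimensional orthogonal packing problems. *Math. Methods Oper. Res.* 60:311–329, 2004.

[GJS76] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1:237–267, 1976.

[GLS81] M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1:169–197, 1981.

[Hal73] R. S. Hales. Numerical invariants and the strong product of graphs. *J. Combin. Theory Ser. B* 15:146–155, 1973.

[IK75] O. H. Ibarra, C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22:463–468, 1975.

[LA01] A. N. Letchford, A. Amaral. Analysis of upper bounds for the pallet loading problem. *European J. Oper. Res.* 132:582–593, 2001.

[PST95] S. A. Plotkin, D. B. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.* 20:257–301, 1995.

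[Ros67] M. Rosenfeld. On a problem of C. E. Shannon in graph theory. *Proc. Amer. Math. Soc.* 18:315–319, 1967.

[Sch99] G. Scheithauer. LP-based bounds for the container and multi-container loading problem. *Int. Trans. Oper. Res.* 6:199–213, 1999.
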